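# A Dichotomy for Learning Crowd-Averse Mean-Field Games on Time-Varying Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Graphon Mean-Field Games (GMFGs) are known to be learnable under a weakly monotone condition that constrains the rewards and the graphons jointly. This paper determines the sequences of graphons on which Lasry–Lions monotonicity of the rewards alone is enough. Color the players by their iterated degrees, and average each graphon over the colors. First, if every averaged graphon is a disjoint union of constant blocks, then policy mirror descent learns a Nash Equilibrium (NE) with polynomially many reward queries. Second, on *every* other sequence, any algorithm needs a number of queries exponential in the number of states, and the problem is PPAD-hard even for congestion rewards. The graphons are fixed and merely measurable, and all players share the same rewards and dynamics. For a graphon that does not vary with time, the criterion is that interacting players have equal degrees.

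## 1 Introduction

The monotonicity condition of Lasry and Lions (2007) expresses aversion to crowds. In a Mean-Field Game (MFG), it concerns the reward alone, and it makes the regularized NE unique and efficiently learnable. Zhang, Tan, Wang and Yang (2023) extend this theory to players who interact through graphons $W_1,\dots,W_H$, one per stage. Their algorithm, MonoGMFG-PMD, converges under a *weakly monotone* condition, which is an inequality involving both the rewards and the graphons.

A modeler usually specifies these two ingredients separately, which suggests the following question.

> *On which sequences of graphons is crowd aversion enough to make an NE learnable?*

Checking the weakly monotone condition does not answer this question. The condition fails on some networks where learning is easy, and its failure says nothing about other algorithms.

A complete answer needs a lower bound on each bad network, and this raises two difficulties. First, hardness proofs for games assign different roles to different players, whereas our players are identical. Their positions may be distinguishable only through long chains of interactions at different stages. Second, the network is given to us. A continuum of players observe different averages, so an NE may be a spatial pattern that encodes nothing useful.

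We address the first difficulty by making the players compute their own colors in equilibrium. A nonlinear cost then separates two interacting groups. For the second, we make each group copy the other up to a small displacement. Ergodicity forces approximate consensus, and the displacements must average to zero, so the consensus solves a prescribed fixed-point problem.

**Main Contributions.** We classify all finite sequences of graphons. On the sequences that we call *cluster-reducible*, MonoGMFG-PMD learns every Lasry–Lions model at a polynomial rate. On every other sequence we prove a $2^{\Omega(|\mathcal S|)}$ query lower bound, PPAD-hardness, and non-uniqueness of the NE. These negative results are the main part of the paper. Together with the upper bound, they give a converse to the theorem of Zhang et al.: *crowd aversion guarantees efficient learning exactly when it guarantees weak monotonicity after averaging over colors.*

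**Table 1.** Comparison with the closest results.

| | Rewards | Network | Result |
|---|---|---|---|
| Zhang et al. (2023); Dong et al. (2024) | Weakly monotone | Constrained jointly with rewards | Upper bounds |
| Yardim et al. (2024) | Not monotone | Constant | PPAD-hardness |
| Klimm and Warode (2020) | Class-specific congestion | Built by the reduction | PPAD-hardness |
| **This work** | **Common, Lasry–Lions** | **Any fixed sequence** | **Dichotomy** |

## 2 Related Works

Pérolat et al. (2022) and Fabian et al. (2023) analyzed continuous-time mirror descent for heterogeneous monotone games. Zhang et al. (2023) obtained a discrete-time rate, and Dong et al. (2024) obtained last-iterate rates. Recent work includes rates for monotone MFGs (Aydın et al., 2026) and uniqueness for extended GMFGs (Amini et al., 2026). These works give sufficient conditions. Carmona et al. (2022) and Lacker and Soret (2023) observed that an MFG equilibrium remains an equilibrium on a graphon of constant degree. Our upper bound extends this observation to colors and then applies the recursion of Zhang et al.

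On the negative side, Yardim et al. (2024) proved PPAD-completeness for MFGs without monotonicity. Klimm and Warode (2020) proved it for Wardrop equilibria with class-specific affine costs. Encoding a game through class-specific congestion follows their work. Here the classes must be created from a common cost on a network that we cannot choose. Our reduction also draws on the imitation games of McLennan and Tourky (2005).

The colors come from the theory of fractional isomorphism, developed for a single graphon by Grebík and Rocha (2022). Classifying complexity by a fixed graph follows the tradition of Hell and Nešetřil (1990).

**Notation.** Let $\mathcal I=[0,1]$ and $[n]=\{1,\dots,n\}$. A graphon is a symmetric measurable map $W:\mathcal I^2\to[0,1]$. It acts coordinatewise on functions by $Wu(\alpha)=\int W(\alpha,\alpha')u(\alpha')\,d\alpha'$. We ignore null sets. The map $\operatorname{clip}$ truncates each coordinate to $[0,1]$.

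## 3 Preliminaries

### 3.1 Networks and Models

A *network* is a sequence $\mathbf W=(W_1,\dots,W_H)$ of graphons with $H\ge2$. A *model* consists of finite state and action spaces $\mathcal S,\mathcal A$, an initial law $\mu_1$, transition kernels $P_h(\cdot\mid s,a)$, and rewards

$$r_h(s,a,z)=b_h(s,a)-c_h(z)_s\in[0,1],\qquad z\in\mathcal Z=\{z\in\mathbb R_+^{\mathcal S}:\|z\|_1\le1\}.$$

The costs satisfy $\|c_h(z)-c_h(z')\|_\infty\le L\|z-z'\|_1$. All players share the model.

**Definition 3.1.** A model is *Lasry–Lions* (LL) if $\langle c_h(z)-c_h(z'),z-z'\rangle\ge0$ for all $h,z,z'$. It is a *congestion model* if $c_h(z)_s=f_{h,s}(z_s)$ with each $f_{h,s}$ nondecreasing. Congestion models are LL.

A policy $\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$, measurable in $\alpha$, induces state laws $\mu_h^\alpha$ and aggregates $z_h^\alpha=W_h\mu_h(\alpha)$. For $\lambda\in[0,1]$, define

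$$J^\alpha(\tilde\pi,\mu)=\mathbb E^{\tilde\pi}\sum_{h=1}^H\big[r_h(s_h,a_h,z_h^\alpha)-\lambda\log\tilde\pi_h(a_h\mid s_h)\big],$$

$$\operatorname{Exploit}(\pi)=\int\Big[\max_{\tilde\pi}J^\alpha(\tilde\pi,\mu)-J^\alpha(\pi^\alpha,\mu)\Big]d\alpha .$$

An NE is a policy of exploitability zero. We identify policies that give almost every player the same trajectory law.

The graphon $W_1$ has no strategic effect, so we only consider $W_h$ for $h\ge2$. At these stages, the weakly monotone condition reads

$$\int\big\langle\mu^\alpha-\tilde\mu^\alpha,\;c_h(W_h\mu(\alpha))-c_h(W_h\tilde\mu(\alpha))\big\rangle\,d\alpha\ge0\quad\text{for all }\mu,\tilde\mu:\mathcal I\to\Delta(\mathcal S).\tag{1}$$

A learner knows the network and all of the model except the costs. A *query* returns the vector $c_h(z)$ at a chosen pair $(h,z)$.

### 3.2 Colors

The *color algebra* $\mathcal C$ is the smallest $\sigma$-algebra such that $W_h\mathbf 1_E$ is $\mathcal C$-measurable for all $E\in\mathcal C$ and $h\ge2$. It records degrees, then degrees into sets defined by degrees, and so on. For a Stochastic Block Model (SBM), it is computed by the usual color refinement. The *averaged network* $\overline{\mathbf W}$ has graphons

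$$\overline W_h=\mathbb E[W_h\mid\mathcal C\otimes\mathcal C].$$

**Definition 3.2.** A *cluster graphon* has the form $\sum_jp_j\mathbf 1_{C_j\times C_j}$, with at most countably many disjoint clusters $C_j$ and rates $p_j\in(0,1]$. A network is *cluster-reducible* if $\overline W_2,\dots,\overline W_H$ are cluster graphons. The clusters may change with $h$.

## 4 The Dichotomy

We first restate Definition 3.2 in a form that is easy to check.

**Proposition 4.1.** A network is cluster-reducible if and only if

$$\iint W_h(\alpha,\alpha')\,\big|W_h\mathbf 1_E(\alpha)-W_h\mathbf 1_E(\alpha')\big|\,d\alpha\,d\alpha'=0\quad\text{for all }E\in\mathcal C,\ h\ge2.\tag{2}$$

In words, two players who interact at a stage must see the same amount of every color at that stage.

**Theorem 4.2.** For every network $\mathbf W$, the following are equivalent.

1. $\mathbf W$ is cluster-reducible.
2. Every LL model is weakly monotone on $\overline{\mathbf W}$.
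3. For every $\lambda\in(0,1]$, every LL model has exactly one $\mathcal C$-measurable NE on $\mathbf W$.
4. Some randomized algorithm, for every LL model on $\mathbf W$ and every $\lambda\in[0,1]$, reaches exploitability $\varepsilon$ with probability at least $2/3$ using $\operatorname{poly}(|\mathcal S|,|\mathcal A|,L,1/\varepsilon)$ queries.

The next two theorems give the quantitative statements.

### 4.1 Learning on Cluster-Reducible Networks

MonoGMFG-PMD starts from the uniform policy. Let $Q_t$ be the regularized action-value function of $\pi_t$ under its own flow. For each player, stage and state, the algorithm sets

$$\hat\pi_{t+1}\propto\pi_t^{1-\lambda\eta}\exp(\eta Q_t),\qquad\pi_{t+1}=(1-\beta)\hat\pi_{t+1}+\beta\operatorname{Unif}(\mathcal A).$$

**Theorem 4.3.** Let $\mathbf W$ be cluster-reducible and the model be LL.

(a) If $\lambda>0$, $T\ge2$, $\eta=\log T/(\lambda T)$ and $\beta=T^{-2}$, then
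$$\operatorname{Exploit}(\pi_{T+1})=\tilde O\big((1+L)\lambda^{-1}T^{-1/2}\big).$$

(b) For every $\lambda\in[0,1]$, exploitability $\varepsilon$ is reached with $\tilde O((1+L)^3\varepsilon^{-5})$ queries. On a network of SBMs with rational parameters, the running time is also polynomial.

Here $\tilde O$ hides logarithmic factors and the dependence on $H$.

The game itself need not be weakly monotone. For example, the balanced complete bipartite graphon is cluster-reducible, but it violates (1) for $c(z)=z$.

### 4.2 Hardness on All Other Networks

**Theorem 4.4.** Suppose that $\mathbf W$ is not cluster-reducible. There is a constant $C=C(\mathbf W)$ such that the following hold for models with two actions and $L=1$. In (a) and (b), $\varepsilon=|\mathcal S|^{-C}$, and $\lambda$ is any value in $[0,\varepsilon]$.

(a) For all large $|\mathcal S|$, a randomized algorithm that reaches exploitability $\varepsilon$ with probability at least $2/3$ in every LL model makes at least $2^{|\mathcal S|/C}$ queries in the worst case.

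(b) Reaching exploitability $\varepsilon$ is PPAD-hard for congestion models whose costs are piecewise linear with at most two pieces.

(c) For some $\lambda>0$, some congestion model has two distinct $\mathcal C$-measurable NEs.

A policy is an infinite object, so we make (b) precise. There are fixed weights $w_0,w_1\in L^1(\mathcal I)$ for which the following task is PPAD-hard: output the numbers $\int w_\tau(\alpha)\pi_1^\alpha(a\mid s)\,d\alpha$, to within a fixed constant, for some policy of exploitability at most $\varepsilon$. These numbers can be estimated in polynomial time from any policy given as a step function of $\alpha$, by replacing each $w_\tau$ with a fixed rational step function.

Part (a) applies to the sampling scheme of Zhang et al. Observing $N$ players in each of $T$ iterations reveals the costs at no more than $NTH$ aggregates. Hence $NT\ge2^{\Omega(|\mathcal S|)}$, however many episodes are collected per iteration.

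All three parts come from one reduction. Given $G:[0,1]^n\to[-1,1]^n$, call $y\in[0,1]^n$ a *$\rho$-solution* if, for every $i$,

$$G_i(y)>\rho\ \Rightarrow\ y_i\ge1-\rho,\qquad G_i(y)<-\rho\ \Rightarrow\ y_i\le\rho .$$

**Proposition 4.5.** Suppose that $\mathbf W$ is not cluster-reducible, and fix a rational $\rho\in(0,1)$. There are $k,C\in\mathbb N$ and $w_0,w_1\in L^1(\mathcal I)$ with the following property. For every $G$ that is $1$-Lipschitz in $\|\cdot\|_\infty$, there is an LL model with actions $\{0,1\}$, $L=1$, and at most $Cn$ states, which include the triples $(\tau,i,j)\in\{0,1\}\times[n]\times[k]$. Whenever $\lambda$ and $\operatorname{Exploit}(\pi)$ are at most $(2n)^{-C}$, the point

$$y_i=\frac1k\sum_{\tau,j}\int w_\tau(\alpha)\,\pi_1^\alpha\big(1\mid(\tau,i,j)\big)\,d\alpha\tag{3}$$

is a $\rho$-solution. The model can be built in either of two ways.

- *General $G$.* Only the costs depend on $G$, and each query is answered with two evaluations of $G$.
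- *Affine $G$.* The model is a congestion model as in Theorem 4.4(b). It depends continuously on $G$, and it is computable in polynomial time for rational $G$.

## 5 Examples

**Corollary 5.1.** Let $W_h=W$ for all $h$, and let $d=W\mathbf 1$ be the degree function. The network is cluster-reducible if and only if $d(\alpha)=d(\alpha')$ for almost every pair with $W(\alpha,\alpha')>0$.

*Proof.* Necessity is (2) with $E=\mathcal I$. Conversely, the condition gives $W[\varphi(d)]=d\,\varphi(d)$ for bounded Borel $\varphi$. So $\mathcal C=\sigma(d)$, and $W\mathbf 1_E$ is a function of $d$ for each $E\in\mathcal C$. This gives (2). ∎

First, both graphons in the experiments of Zhang et al. are on the hard side. Their SBM has interacting blocks of degrees $0.72$ and $0.48$, and their exp-graphon has strictly increasing degree. This is a worst-case statement, so it is consistent with their results on the Beach Bar model.

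Second, two easy graphons can form a hard network. Let $W_2=\mathbf 1_{[0,1/2]^2}$. Let $W_3$ equal $0.9$ within each half of $\mathcal I$ and $0.3$ across the halves. Each is positive semidefinite and satisfies Corollary 5.1. Together they violate (2) at $h=3$ with $E=[0,1/2]$.

Finally, the obstruction can be arbitrarily remote. Take $2m$ equal blocks $B_1,\dots,B_m,B_1',\dots,B_m'$ with $m$ even. Give $W_2$ the clusters $B_1\cup B_2,\ B_3\cup B_4,\dots$, and give $W_3$ the clusters $B_2\cup B_3,\ B_4\cup B_5,\dots$. Do the same for the primed blocks, with all rates equal to one. Let $W_4$ equal one between $B_1$ and $B_1'$ and zero elsewhere. By symmetry, (2) holds.

Now halve the rate on $B_{m-1}\cup B_m$. The $\mathcal C$-measurable function $(W_2W_3)^{m-2}W_2W_4\mathbf 1$ is a weighted count of walks, and it becomes smaller on $B_1$ than on $B_1'$. Thus $B_1\in\mathcal C$, and (2) fails at $h=4$.

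## 6 Conclusion

We determined the networks on which Lasry–Lions monotonicity guarantees efficient learning. Wherever any algorithm has this guarantee, policy mirror descent has it. Our lower bounds use nonlinear costs and inverse-polynomial accuracy. The corresponding classifications for affine costs and for constant accuracy remain open.

## References

- H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao, A. Sulem. Extended graphon mean-field games in discrete time. arXiv:2609.04737, 2026.
- U. Aydın, T. Başar, N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM* 63(4), 2016.
- R. Carmona, D. Cooney, C. Graves, M. Laurière. Stochastic graphon games: I. The static case. *Math. Oper. Res.*, 2022.
- J. Dong, B. Wang, Y. Yu. Last-iterate convergence in regularized graphon mean field game. arXiv:2410.08746, 2024.
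- C. Fabian, K. Cui, H. Koeppl. Learning sparse graphon mean field games. *AISTATS*, 2023.
- J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
- P. Hell, J. Nešetřil. On the complexity of H-coloring. *J. Combin. Theory Ser. B*, 1990.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- M. Klimm, P. Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. *SODA*, 2020.
- D. Lacker, A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. *Math. Oper. Res.*, 2023.
- J.-M. Lasry, P.-L. Lions. Mean field games. *Japan. J. Math.*, 2007.
- A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2005.
- J. Pérolat et al. Scaling mean field games by online mirror descent. *AAMAS*, 2022.
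- A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.* 47(3), 2018.
- B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? arXiv:2402.05757, 2024.
- F. Zhang, V. Y. F. Tan, Z. Wang, Z. Yang. Learning regularized monotone graphon mean-field games. arXiv:2310.08089, 2023.

# Appendix

## A Proof of Theorem 4.3

The proof has three steps:

- We establish (1) for $\mathcal C$-measurable flows.
- We apply the mirror descent recursion.
- We bound the exploitability and count the queries.

**Step 1: Monotonicity after averaging.** Consider a cluster $C_j$ of $\overline W_h$. Its players share the aggregate $z=p_j\int_{C_j}\mu^\alpha d\alpha$. Its contribution to (1) is therefore $p_j^{-1}\langle z-\tilde z,c_h(z)-c_h(\tilde z)\rangle\ge0$. Players outside the clusters contribute zero. So the model is weakly monotone on $\overline{\mathbf W}$.

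The operators $W_h$ and $\overline W_h$ agree on $\mathcal C$-measurable functions (Appendix D.1). Hence (1) holds on $\mathbf W$ for $\mathcal C$-measurable flows. By induction, all iterates $\pi_t$ are $\mathcal C$-measurable.

**Step 2: The recursion of Zhang et al.** Let $\pi^*$ be a $\mathcal C$-measurable NE, which exists by Lemma D.3. Step 1 gives

$$\int\big[J^\alpha(\pi^{*,\alpha},\mu_t)-J^\alpha(\pi_t^\alpha,\mu_t)\big]d\alpha\ \ge\ \int\big[J^\alpha(\pi^{*,\alpha},\mu^*)-J^\alpha(\pi_t^\alpha,\mu^*)\big]d\alpha\ \ge\ 0.\tag{A.1}$$

Let $D_t=\int\sum_h\mathbb E_{\mu_h^{*,\alpha}}\operatorname{KL}(\pi_h^{*,\alpha}\|\pi_{t,h}^\alpha)\,d\alpha$ and $g=Q_t-\lambda\log\pi_t$. The function $g$ takes values in $[0,B]$, where $B=H(1+\lambda\log|\mathcal A|)+\lambda\log(|\mathcal A|/\beta)$. Hoeffding's lemma and the bound $-\log(1-\beta)\le2\beta$ give, at each state,

$$\operatorname{KL}(\pi^*\|\pi_{t+1})\le\operatorname{KL}(\pi^*\|\pi_t)-\eta\langle g,\pi^*-\pi_t\rangle+\eta^2B^2/8+2\beta .$$

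The regularized performance difference lemma (Zhang et al., 2023) states that

$$\sum_h\mathbb E_{\mu_h^{*,\alpha}}\langle g,\pi^*-\pi_t\rangle=J^\alpha(\pi^{*,\alpha},\mu_t)-J^\alpha(\pi_t^\alpha,\mu_t)+\lambda\sum_h\mathbb E_{\mu_h^{*,\alpha}}\operatorname{KL}(\pi^*\|\pi_t).$$

With (A.1), these yield

$$D_{t+1}\le(1-\lambda\eta)D_t+H\eta^2B^2/8+2H\beta.\tag{A.2}$$

Since $D_1\le H\log|\mathcal A|$, we obtain $D_{T+1}=\tilde O(\lambda^{-2}T^{-1})$.

By the chain rule and Pinsker's inequality, the trajectory laws of $\pi^*$ and $\pi_{T+1}$ have average total variation distance at most $\Delta=\sqrt{D_{T+1}/2}$. The iterates do not depend on the choice of $\pi^*$. Letting $T\to\infty$ shows that the $\mathcal C$-measurable NE is unique.

**Step 3: Exploitability and queries.** The aggregates of $\pi^*$ and $\pi_{T+1}$ differ by at most $2\Delta$ in $\ell_1$. Replacing one flow by the other therefore changes every $J^\alpha$ by at most $2HL\Delta$.

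In $J^\alpha(\pi^{*,\alpha},\mu^*)$, replacing $\log\pi^*$ by $\log\pi_{T+1}$ can only increase the value. After this replacement, the payoffs of the two policies against $\mu^*$ are expectations of the same bounded function of the trajectory. Thus

$$\operatorname{Exploit}(\pi_{T+1})\le H\big(4L+1+\lambda\log(|\mathcal A|/\beta)\big)\Delta,$$

which proves (a).

For (b), assume $|\mathcal A|\ge2$. Raise $\lambda$ to $\varepsilon/(3H\log|\mathcal A|)$ if it is smaller. Delete from $\overline{\mathbf W}$ all clusters of measure less than $\varepsilon/(6H(1+L))$. Each change alters the exploitability of a $\mathcal C$-measurable policy by at most $\varepsilon/3$.

The resulting network satisfies (2), so (a) applies to it with $T=\tilde O((1+L)^2\varepsilon^{-4})$. Its clusters belong to $\mathcal C$, so its iterates are $\mathcal C$-measurable. At each stage, an iteration needs one query per cluster and one at $z=0$. This gives the query bound.

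For rational SBMs, we store one policy per block. Rounding each iterate to relative accuracy $\beta$ adds only $O(H\beta)$ to (A.2), so the computation takes polynomial time. ∎

## B Proof of Proposition 4.5

The proof has five steps:

- We find two interacting groups of players and fix the constants.
- We show how a model realizes a static game with binary choices.
- We construct such a game from $G$.
- We show that near equilibrium each group copies the other, up to a small displacement.
- We show that the average play is a $\rho$-solution.

Constants depend only on $\mathbf W$ and $\rho$.

### Step 1: Two interacting groups

A *defining sequence* is a finite list of sets $E_u=\{g_u>0\}$, $u\in[U]$, where

$$g_u=\theta_u+\sum_{u'<u}\sum_{h\ge2}\theta_{uu'h}\,W_h\mathbf 1_{E_{u'}}\tag{B.1}$$

has real coefficients and is nonzero almost everywhere. A set is *definable* if it occurs in such a list.

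By Lemma D.1, the indicators of definable sets span a dense subspace of $L^1(\mathcal C)$. The left side of (2), as a function of $\mathbf 1_E$, extends to a continuous seminorm on $L^1$. Hence (2) fails for some stage $h^*$ and some definable $E$. Write $W=W_{h^*}$.

By the layer-cake formula, there is $\theta$ such that $\{W\mathbf 1_E=\theta\}$ is null and the sets

$$A_0=\{W\mathbf 1_E<\theta\},\qquad A_1=\{W\mathbf 1_E>\theta\}$$

satisfy $\iint_{A_0\times A_1}W>0$. Fix a defining sequence that contains $E$ and ends with $A_0,A_1$.

Let $K$ equal $W$ on $(A_0\times A_1)\cup(A_1\times A_0)$ and zero elsewhere. Put $q=K\mathbf 1$, and put $\mathcal Tf=Kf/q$ on $\{q>0\}$. Lemma D.2 gives a $\mathcal T$-stationary probability $\nu$ with bounded density, and an integer $m$, such that

$$\mathbb E_\nu\|X-\mathbb E_\nu X\|_\infty\le\rho^2/32+m\,\mathbb E_\nu\|X-\mathcal TX\|_\infty\tag{B.2}$$

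for all $n$ and all $X:\mathcal I\to[0,1]^n$. Set

$$\zeta=\frac{\rho^2}{64m},\qquad\xi=\frac{\zeta\rho}8,\qquad k=\lceil6/\xi\rceil,\qquad w_\tau=\mathbf 1_{A_\tau}\frac{d\nu}{d\alpha}.$$

Choose $q_0>0$ with $\nu(q<q_0)\le\xi/3$. A last rational constant $\gamma\in(0,1)$ will be chosen in Step 4.

### Step 2: Load games

A *load game* has a finite set $V$ of bits with rewards $b_v$, and a finite set $\mathcal R$ of resources. Each resource $e$ has a stage $h(e)\ge2$ and an affine *load* $\ell_e:[0,1]^V\to\mathbb R_+$. For each stage, the costs $F_e$ of its resources form a monotone Lipschitz map of the aggregated loads of those resources.

Given a profile $x:\mathcal I\to[0,1]^V$, the aggregated loads and the *scores* are

$$y_e=W_{h(e)}[\ell_e(x)],\qquad\sigma_v=b_v-\sum_e\frac{\partial\ell_e}{\partial x_v}F_e(y).$$

We realize this game as a model. Write $\ell_e(x)=\sum_v[\ell^1_{ev}x_v+\ell^0_{ev}(1-x_v)]$ with nonnegative coefficients. To do so, take the positive and negative parts of the slopes, and add $\min\ell_e$ to both coefficients of one fixed bit. Let $B\ge1$ bound all sums $\sum_e\ell^a_{ev}$.

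The states are $V\cup\mathcal R\cup\{\perp\}$, and $\mu_1$ is uniform on $V$. At stage 1, action $a$ in state $v$ earns $ab_v$. It leads to $e$ with probability $\ell^a_{ev}/B$, and to $\perp$ with the remaining probability. The state never changes afterwards. Set $c_{h(e)}(z)_e=BF_e(B|V|z)$, and set all other costs to zero. These costs are monotone, and they use $F$ only on the box $[0,B|V|]^{\mathcal R}$.

Put $x_v(\alpha)=\pi_1^\alpha(1\mid v)$. Then $\mu_h^\alpha(e)=\ell_e(x(\alpha))/(B|V|)$ for $h\ge2$. Up to an additive constant, the unregularized payoff from a deviation $x'$ is $|V|^{-1}\sum_v\sigma_vx'_v$.

Finally, multiply all rewards by a small $\kappa>0$ and add $1/2$, so that they lie in $[0,1]$ and $L\le1$. Define $\operatorname{reg}(\sigma,x)=\sigma^+(1-x)+\sigma^-x$. The entropy term of $J^\alpha$ lies in $[0,\lambda H]$, so

$$\sum_v\int\operatorname{reg}(\sigma_v,x_v)\,d\alpha\le\frac{|V|}\kappa\big(\operatorname{Exploit}(\pi)+\lambda H\big).\tag{B.3}$$

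### Step 3: Construction of the load game

There is a *color bit* $x_u$ for each $E_u$. We write $x_E,x_{A_0},x_{A_1}$ for the bits of $E,A_0,A_1$. There are also *data bits* $x_{\tau ij}$, whose *type* is $\tau$. Define $X_\tau\in[0,1]^n$ by $X_{\tau,i}=k^{-1}\sum_jx_{\tau ij}$.

For $p\in\mathbb R_+^n$ and $d\ge0$, let $\Psi(p,d)=d\,G(\operatorname{clip}(p/d))$, with $\Psi(p,0)=0$. In the affine construction, use instead the linear map $\Psi(p,d)=d\,G(0)+(\nabla G)p$. In both cases, $\Psi(dy,d)=d\,G(y)$ for $y\in[0,1]^n$.

Moreover, $\Psi$ is $1$-Lipschitz in $p$ and $2$-Lipschitz in $d$. For the first definition, the latter bound follows from $d'\|\operatorname{clip}(p/d')-\operatorname{clip}(p/d)\|_\infty\le d-d'$ for $0<d'\le d$. Therefore

$$s_{ij}(p,d)=p_i+\zeta\Psi_i(p,d)-dj/k$$

vanishes at the origin and satisfies

$$|s_{ij}(p,d)-s_{ij}(p',d')|\le2\|p-p'\|_\infty+3|d-d'|.\tag{B.4}$$

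Given a profile, say that a player is *on side 0* if $Wx_E\le\theta-\gamma$, and *on side 1* if $Wx_E\ge\theta+\gamma$. Let $g_u[x]$ denote (B.1) with $x_{u'}$ in place of $\mathbf 1_{E_{u'}}$.

We construct the resources, together with scales $\omega_v>0$, so that the normalized scores $\hat\sigma_v=\sigma_v/\omega_v$ have the following properties for every profile.

- **(P1)** For every player and color bit, $|\hat\sigma_u-g_u[x]|\le\gamma$.
- **(P2)** On side $\tau$, $\ |\hat\sigma_{\tau ij}-s_{ij}(WX_{1-\tau},Wx_{A_{1-\tau}})|\le\gamma$.
- **(P3)** On side $1-\tau$, $\ \hat\sigma_{\tau ij}\le-1$.

Data bits have $b_v=0$, and their resources are at stage $h^*$.

**Data bits for general $G$.** Introduce a resource with load $x_E$, and call its aggregated load $t$. For each data bit, and for $x_{A_0}$ and $x_{A_1}$, introduce a resource whose load is that bit. Call the vector of their aggregated loads $y$. For $\tau\in\{0,1\}$, define

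$$F^\tau_v(y)=\begin{cases}\gamma y_v-s_{ij}\Big(\big(k^{-1}\textstyle\sum_{j'}y_{1-\tau,i',j'}\big)_{i'\in[n]},\ y_{A_{1-\tau}}\Big),&v=(\tau,i,j),\\[2pt]1+\Lambda y_v,&\text{otherwise.}\end{cases}$$

Split an increment of $y$ into its part $\Delta_1$ on the data bits of type $\tau$ and the rest, $\Delta_2$. By (B.4), its inner product with the increment of $F^\tau$ is at least

$$\gamma\|\Delta_1\|_2^2-5\sqrt{nk}\,\|\Delta_1\|_2\|\Delta_2\|_2+\Lambda\|\Delta_2\|_2^2 .$$

For $\Lambda=25nk/(2\gamma)+\gamma/2$, both maps $F^\tau$ are therefore $(\gamma/2)$-strongly monotone.

Let $\chi(t)=\operatorname{clip}((t-\theta+\gamma)/(2\gamma))$, and use the cost map

$$F(t,y)=\big(\Lambda't,\ (1-\chi(t))F^0(y)+\chi(t)F^1(y)\big).$$

Let $M=\operatorname{poly}(n)$ bound $\|F^1-F^0\|_2$ on the box of Step 2, uniformly in $G$. That box is determined by the loads alone. The inner product of an increment $(\Delta t,\Delta y)$ with the increment of $F$ is at least

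$$\Lambda'(\Delta t)^2+\frac\gamma2\|\Delta y\|_2^2-\frac M{2\gamma}|\Delta t|\,\|\Delta y\|_2 .$$

This is nonnegative for $\Lambda'=M^2/(8\gamma^3)$, so $F$ is monotone. On side $\tau$, the score of a data bit $v$ is $-F_v^\tau(y)$. Thus (P2) and (P3) hold with $\omega_v=1$.

**Data bits for affine $G$.** Choose a rational $\theta'$ within $\gamma/4$ of $\theta$. Put

$$\delta=\gamma/24,\qquad f_0(t)=\min(t-\theta',0),\qquad f_1(t)=\max(t-\theta',0).$$

For $v=(\tau,i,j)$, the function $S_v(x)=s_{ij}(X_{1-\tau},x_{A_{1-\tau}})$ is linear, and $|S_v|\le5$ by (B.4). Give $v$ three resources:

- a pair with loads $x_E+\delta\big(6\pm(\gamma x_v-S_v(x))\big)$, each with cost $f_\tau$;
- a third with cost $\Lambda f_{1-\tau}$, whose load is $x_E+\delta x_v$ if $\tau=0$ and $x_E+\delta(1-x_v)$ if $\tau=1$.

All their aggregated loads lie in $[Wx_E,\,Wx_E+\gamma/2]$. They are thus at most $\theta'-\gamma/4$ on side 0, and at least $\theta'+\gamma/4$ on side 1. On side $\tau$, the cost $f_{1-\tau}$ vanishes at these loads, and $f_\tau(t)=t-\theta'$.

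Apart from its own pair, $x_v$ occurs only in resources whose cost is a multiple of $f_{1-\tau}$. So on side $\tau$,

$$\sigma_v=2\delta^2\gamma\,\big(W[S_v(x)]-\gamma Wx_v\big).$$

By linearity of $s_{ij}$, this gives (P2) with $\omega_v=2\delta^2\gamma$.

On side $1-\tau$, the third resource contributes at most $-\Lambda\delta\gamma/4$ to $\sigma_v$. The pairs contribute $O(n)$, independently of $\Lambda$. A suitable $\Lambda=O(n)$ gives (P3).

**Color bits.** In both constructions, we now treat $u=U,U-1,\dots,1$ in this order. Choose rational coefficients $\tilde\theta_u,\tilde\theta_{uu'h}$ whose total distance from those of $g_u$ is at most $\gamma/3$. Put $\delta'=\gamma/(3H)$. At each stage $h\ge2$, add two resources with cost $t\mapsto\Lambda_ut$ and loads

$$M_u\pm\Big(\delta'x_u-\sum_{u'<u}\tilde\theta_{uu'h}\,x_{u'}\Big),$$

where the integer $M_u$ makes the loads nonnegative. Set $\omega_u=2\delta'\Lambda_u$ and $b_u=\omega_u\tilde\theta_u$. The reward $b_u$ and these resources contribute to $\hat\sigma_u$ the amount

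$$\tilde\theta_u+\sum_{u'<u}\sum_h\tilde\theta_{uu'h}W_hx_{u'}-\delta'\sum_hW_hx_u,$$

which is within $2\gamma/3$ of $g_u[x]$.

Choose $\Lambda_u$ so large that the resources added earlier contribute at most $\gamma/3$ in absolute value. The new resources involve only color bits $u'\le u$, so they do not affect the scores already arranged. This proves (P1).

There are $O(n)$ bits and resources. Since $U$ is constant, all coefficients, as well as $1/\kappa$ and $1/\omega_v$, are bounded by $\operatorname{poly}(n)$. We choose $B$, $\kappa$ and all scale factors from bounds that are uniform in $G$. The two constructions then have the properties listed at the end of Proposition 4.5.

By (B.3), for a large enough $C$, the hypothesis $\lambda,\operatorname{Exploit}(\pi)\le(2n)^{-C}$ implies

$$\int R\,d\alpha\le\gamma,\qquad\text{where }R=\sum_v\operatorname{reg}(\hat\sigma_v,x_v).\tag{B.5}$$

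### Step 4: Play near equilibrium

Define $X=X_\tau$ on $A_\tau$. Put $Y=\mathcal TX$ and $\Phi=Y+\zeta G(Y)$. We claim that, for small enough $\gamma$, (B.5) implies

$$\mathbb E_\nu\|X-\operatorname{clip}\Phi\|_\infty\le\xi.\tag{B.6}$$

In this step, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly in $n$, $G$ and the profile.

We first show by induction on $u$ that $\|x_u-\mathbf 1_{E_u}\|_{L^1}=o(1)$. If this holds for all $u'<u$, then (P1) gives $\|\hat\sigma_u-g_u\|_{L^\infty}=o(1)$. The function $\operatorname{reg}$ is $1$-Lipschitz in its first argument, so

$$\int|g_u|\,|x_u-\mathbf 1_{E_u}|\,d\alpha=\int\operatorname{reg}(g_u,x_u)\,d\alpha=o(1).$$

The fixed function $g_u$ is nonzero almost everywhere, which completes the induction.

In particular, $\|Wx_E-W\mathbf 1_E\|_{L^\infty}=o(1)$. Let $\mathcal N$ be the set of players who lie in some $A_\tau$ but are not on side $\tau$. Since $\{W\mathbf 1_E=\theta\}$ is null, $\mathcal N$ has measure $o(1)$.

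By (P3), a player in $A_{1-\tau}\setminus\mathcal N$ has $x_{\tau ij}\le R$ for all $i,j$. Therefore

$$\int\|X_\tau-\mathbf 1_{A_\tau}X\|_\infty\,d\alpha=o(1).$$

Uniformly on $A_\tau$, we obtain $\|WX_{1-\tau}-KX\|_\infty=o(1)$ and $|Wx_{A_{1-\tau}}-q|=o(1)$. Now (P2) and (B.4) give

$$\hat\sigma_{\tau ij}=q\,(\Phi_i-j/k)+o(1)\qquad\text{on }(A_\tau\setminus\mathcal N)\cap\{q>0\}.$$

Take $\gamma$ so small that this error is at most $q_0/(2k)$. For a player in $A_\tau\setminus\mathcal N$ with $q\ge q_0$, the definition of $R$ gives

$$\Phi_i\ge\tfrac{j+1}k\ \Rightarrow\ x_{\tau ij}\ge1-\tfrac{2kR}{q_0},\qquad\Phi_i\le\tfrac{j-1}k\ \Rightarrow\ x_{\tau ij}\le\tfrac{2kR}{q_0}.$$

Averaging over $j$ yields $\|X-\operatorname{clip}\Phi\|_\infty\le2/k+2kR/q_0$. Since $\nu$ has bounded density, the left side of (B.6) is at most

$$2/k+\nu(q<q_0)+o(1)\le2\xi/3+o(1).$$

We fix $\gamma$ so that (B.6) holds.

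### Step 5: The average is a solution

The point (3) is $y=\mathbb E_\nu X$. Put $Z=\operatorname{clip}\Phi-Y$, so that $\|Z\|_\infty\le\zeta$. By (B.6), $\mathbb E_\nu\|X-Y\|_\infty\le\xi+\zeta\le2\zeta$. Jensen's inequality, stationarity and (B.2) give

$$\mathbb E_\nu\|Y-y\|_\infty\le\mathbb E_\nu\|X-y\|_\infty\le\rho^2/32+2m\zeta=\rho^2/16 .$$

Hence the event $\|Y-y\|_\infty\le\rho/2$ has probability at least $1-\rho/8$. Stationarity also gives $\mathbb E_\nu Y=\mathbb E_\nu X$, so (B.6) implies $|\mathbb E_\nu Z_i|\le\xi$ for every $i$.

Suppose that $G_i(y)>\rho$ and $y_i<1-\rho$. On the event above, $G_i(Y)\ge\rho/2$ and $1-Y_i\ge\rho/2$, so $Z_i\ge\zeta\rho/2$. Elsewhere $Z_i\ge-\zeta$. Thus

$$\mathbb E_\nu Z_i\ge\frac78\cdot\frac{\zeta\rho}2-\frac{\zeta\rho}8=\frac{5\zeta\rho}{16}>\xi,$$

a contradiction. The case $G_i(y)<-\rho$ and $y_i>\rho$ is symmetric. So $y$ is a $\rho$-solution. ∎

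## C Proofs of Theorems 4.4 and 4.2

We use two published results.

**Fact C.1** (Babichenko, 2016, extending Hirsch et al., 1989). There are constants $M,\varepsilon_0>0$ such that the following task requires $2^{\Omega(n)}$ evaluations of $f$, even for randomized algorithms with success probability $2/3$. Given an $M$-Lipschitz map $f:[0,1]^n\to[0,1]^n$ in $\|\cdot\|_\infty$, find $y$ with $\|f(y)-y\|_\infty\le\varepsilon_0$.

**Fact C.2** (Rubinstein, 2018). For some constant $\varepsilon_1>0$, it is PPAD-hard to find an $\varepsilon_1$-NE of a two-action polymatrix game with total payoffs in $[0,1]$.

*Proof of Theorem 4.4.* (a) Apply the general construction to $G(y)=(f(y)-y)/(M+1)$ with $\rho\le\varepsilon_0/(M+1)$. Let $y$ be a $\rho$-solution. If $G_i(y)>\rho$, then $0<f_i(y)-y_i\le1-y_i\le\rho$, and the case $G_i(y)<-\rho$ is symmetric. Otherwise $|f_i(y)-y_i|\le(M+1)\rho$. Hence $\|f(y)-y\|_\infty\le\varepsilon_0$.

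Each query costs two evaluations of $f$. After padding with unreachable states, we may take $n=\Theta(|\mathcal S|)$ for any large $|\mathcal S|$. Fact C.1 gives the bound.

(b) In a game from Fact C.2, let $y_i$ be the probability that player $i$ uses action 1. Let $2G_i(y)$ be the payoff advantage of that action. The function $2G_i$ is affine with values in $[-1,1]$, so its slopes have absolute sum at most 2. Thus $G$ is $1$-Lipschitz, and the affine construction applies.

Estimating the integrals in (3) to within $\rho/2$, and clipping, gives a point within $\rho$ of a $\rho$-solution. This point is a $2\rho$-solution, and hence a $4\rho$-NE. Take $\rho\le\varepsilon_1/4$.

(c) Apply the affine construction with $n=1$, $\rho=1/20$, and $G_t(y)=(y-t)/2$ for $t\in[-1,2]$. Fix an admissible $\lambda>0$. Suppose that each of these models has only one $\mathcal C$-measurable NE. By Lemma D.3, the decoded point $y(t)$ is continuous in $t$.

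It is a $\rho$-solution, so $y(-1)\ge1-\rho$ and $y(2)\le\rho$. There are therefore $t_1<t_2$ with $y(t_1)=3/4$ and $y(t_2)=1/4$. At both points $|G_t(y(t))|\le\rho$, which means $|y(t)-t|\le1/10$. Then $t_1\ge0.65>0.35\ge t_2$, a contradiction. ∎

*Proof of Theorem 4.2.* Step 1 of Appendix A proves $1\Rightarrow2$. The uniqueness argument there uses only weak monotonicity on $\overline{\mathbf W}$, so $2\Rightarrow3$. Theorem 4.4(c) gives $3\Rightarrow1$. Theorems 4.3(b) and 4.4(a) give $1\Leftrightarrow4$. ∎

## D Supporting Propositions and Lemmas

### D.1 Proof of Proposition 4.1

Let $\Pi=\mathbb E[\,\cdot\mid\mathcal C]$. The self-adjoint operator $W_h$ preserves $L^2(\mathcal C)$, so it commutes with $\Pi$. Thus $\overline W_h=\Pi W_h\Pi=W_h\Pi$.

The second factor in (2) is $\mathcal C\otimes\mathcal C$-measurable, so we may replace $W_h$ by $\overline W_h$ throughout. By linearity, continuity and the identity $\overline W_h=\overline W_h\Pi$, condition (2) is equivalent to

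$$\iint\overline W_h(\alpha,\alpha')\,|\overline W_hf(\alpha)-\overline W_hf(\alpha')|\,d\alpha\,d\alpha'=0\quad\text{for all bounded }f.$$

Cluster graphons satisfy this condition.

Conversely, let $f$ range over the indicators of rational intervals. We find that the rows $\overline W_h(\alpha,\cdot)$ and $\overline W_h(\alpha',\cdot)$ agree for almost every pair with $\overline W_h(\alpha,\alpha')>0$. Group the players by their rows. Almost every row is supported in its own class, so it vanishes unless that class has positive measure. There are at most countably many such classes. On the square of each, $\overline W_h$ does not depend on its first argument, and by symmetry it is constant. ∎

### D.2 Definable Sets

**Lemma D.1.** The indicators of definable sets span a dense subspace of $L^1(\mathcal C)$.

*Proof.* Let $\mathcal D$ be generated by the functions $W_h\mathbf 1_E$ with $E$ definable and $h\ge2$. Every definable set lies in $\mathcal D$, and $\mathcal D\subseteq\mathcal C$.

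Suppose that $\varphi\in L^\infty(\mathcal D)$ integrates to zero over every definable set. Let $\mathbf g$ be a finite vector of generators of $\mathcal D$. For every real vector $a$, the set $\{a\cdot\mathbf g>\theta\}$ is definable for all but countably many $\theta$. So the image of the signed measure $\varphi\,d\alpha$ under $a\cdot\mathbf g$ is zero. Its image under $\mathbf g$ then has zero Fourier transform, and so vanishes. The monotone class theorem gives $\varphi=0$.

By the Hahn–Banach theorem, the span is dense in $L^1(\mathcal D)$. By continuity, each $W_h$ preserves $L^1(\mathcal D)$. Minimality of $\mathcal C$ gives $\mathcal D=\mathcal C$. ∎

### D.3 A Dimension-Free Consensus Inequality

**Lemma D.2.** Let $K$ be a nonzero graphon, $q=K\mathbf 1$, and $\mathcal Tf=Kf/q$. There is a $\mathcal T$-stationary probability $\nu$ on $\{q>0\}$, with bounded density, that has the following property. For every $\epsilon>0$ there is $m$ such that, for all $n$ and all measurable $X:\mathcal I\to[0,1]^n$,

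$$\mathbb E_\nu\|X-\mathbb E_\nu X\|_\infty\le\epsilon+m\,\mathbb E_\nu\|X-\mathcal TX\|_\infty .$$

*Proof.* The sets $\Omega\subseteq\{q>0\}$ with $\iint_{\Omega\times\Omega^c}K=0$ form a $\sigma$-algebra on $\{q>0\}$. If it had no atom, we could partition $\{q>0\}$ into such sets of measure at most $\delta$. This would give $q\le\delta$ for every $\delta>0$, which is impossible. Fix an atom $\Omega$, and let $\nu$ be proportional to $q\mathbf 1_\Omega\,d\alpha$.

The operator $\mathcal T$ is a self-adjoint Markov operator on $L^2(\nu)$. If $\mathcal Tf=f$, then $\iint_{\Omega^2}K(\alpha,\alpha')(f(\alpha)-f(\alpha'))^2=0$. Since $\Omega$ is an atom, $f$ is constant. The mean ergodic theorem now gives $m^{-1}\sum_{j=0}^{m-1}\mathcal T^jf\to\mathbb E_\nu f$ in $L^1(\nu)$ for every $f\in L^1(\nu)$.

Write $\mathcal Tf(\alpha)=\int p_\alpha f\,d\nu$, where $p_\alpha$ is the probability density proportional to $K(\alpha,\cdot)/q(\cdot)$. By self-adjointness, $\mathcal T^{j+1}f(\alpha)=\int(\mathcal T^jp_\alpha)f\,d\nu$ for bounded $f$. Hence

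$$\mathbb E_\nu\Big\|\frac1m\sum_{j=1}^m\mathcal T^jX-\mathbb E_\nu X\Big\|_\infty\le\int\Big\|\frac1m\sum_{j=0}^{m-1}\mathcal T^jp_\alpha-1\Big\|_{L^1(\nu)}d\nu(\alpha).$$

The right side does not depend on $n$ or $X$, and it tends to zero by dominated convergence. Choose $m$ so that it is at most $\epsilon$.

Finally, telescoping and stationarity give $\mathbb E_\nu\|X-\mathcal T^jX\|_\infty\le j\,\mathbb E_\nu\|X-\mathcal TX\|_\infty$. The triangle inequality completes the proof. ∎

### D.4 Existence and Continuity of Equilibria

**Lemma D.3.** For $\lambda>0$, every model has a $\mathcal C$-measurable NE. Consider models on common state and action spaces whose data depend continuously, in the supremum norm, on a parameter $t$ in a compact interval. If each has only one $\mathcal C$-measurable NE, then that NE is continuous in $t$ in $L^2(\mathcal I)$.

*Proof.* A player's regularized best response is the softmax of its optimal action values. It is a continuous function of $t$ and $(z_h^\alpha)_{h\ge2}$, and we use it to represent each NE.

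The $\mathcal C$-measurable maps $z:\mathcal I\to\mathcal Z^{H-1}$ form a closed, bounded, convex subset of $L^2$. Send $z$ to $(W_h\mu_h)_{h\ge2}$, where $\mu$ is the flow of the best responses to $z$. This map preserves the set and is jointly continuous in $(t,z)$. The operators $W_h$ are compact, so its range lies in a compact set independent of $t$.

Schauder's theorem gives a fixed point, and hence an NE. The set of pairs $(t,z)$ with $z$ a fixed point is compact. If the fixed point is unique for each $t$, this set is the graph of a continuous function. The best responses are then continuous in $t$ as well. ∎
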